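# The Limits of One-Step Denoising: The Necessity of the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** One denoising step at noise level $\sigma$ returns a distribution within Wasserstein distance $O(\sigma)$ of the data, whatever the data. Beyler and Bach (2025) obtained faster rates for regular densities and under a linear manifold hypothesis. We prove converse results that assume nothing about the data. Full-denoising has error $o(\sigma)$ if and only if the distribution is asymptotically flat. If the error is $O(\sigma^{1+\kappa})$ for some $\kappa>0$, even with a denoising coefficient tuned to the data, then the distribution is a countable mixture of densities on $\mathcal C^1$ manifolds. A polylogarithmic gain over $\sigma$ already forces this conclusion, and an example shows that a gain of $\sqrt{\log(1/\sigma)}$ does not. Finally, we prove a lower bound at order $\sigma^2$. It is attained on smooth closed manifolds, where its constant is given by the Fisher information and the Willmore energy.

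## 1. Introduction

A score-based sampler typically ends by denoising a variable $Y=X+\sigma Z$, where $X\sim\mu$ is a data point in $\mathbb R^d$ and $Z$ is an independent standard Gaussian vector. With $p_\sigma$ the density of $Y$, the natural denoisers are
$$\varphi_{\alpha,\sigma}(y)=y+\alpha\sigma^2\nabla\log p_\sigma(y),\qquad \alpha\in[0,1].$$
The choice $\alpha=1$ is full-denoising, which returns $\mathbb E[X|Y]$. The choice $\alpha=1/2$ is the half-denoising of Hyvärinen (2025). We study the error between distributions,
$$e_r(\alpha,\sigma)=W_r\big(\mu,\mathcal L(\varphi_{\alpha,\sigma}(Y))\big),\qquad r\in\{1,2\}.$$

Coupling the output with $X$ gives $e_1\le e_2\le\sigma\sqrt d$ for every $\mu$. For regular densities, Beyler and Bach (2025) improve this to $O(\sigma^2)$ for full-denoising and to $O(\sigma^4)$ for half-denoising. Liang (2025) constructs denoisers of higher order for smooth densities. Beyler and Bach also show that full-denoising keeps its rate on separated pieces of linear subspaces. They ask whether the rate $\sigma^2$ extends to more general geometries, and whether $\alpha$ could usefully be tuned to the data.

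These results start from a geometric assumption and deduce a rate. We ask the reverse question: which geometry does a fast rate require?

Small distributional error seems to be weak information. It compares $\mu$ only with a transform of itself, and errors made by the denoiser at different points can cancel in the law of the output. In contrast, the transport criteria for rectifiability of Azzam, David and Toro (2016) and Dąbrowski (2021) compare $\mu$ with a flat measure in every small ball. Azzam, David and Toro (2017) compare a doubling measure with its own dilations, again ball by ball. Here we have one number per noise level, with no reference plane, prescribed dimension or doubling condition.

**Contributions.**

- We show that the errors of full-denoising at two noise levels control how far the denoiser is from a local orthogonal projection. This characterizes the distributions with error $o(\sigma)$ (section 3).
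- We show that a polylogarithmic gain over $\sigma$, for any tuning of $\alpha$, forces the manifold hypothesis. An example shows that this is sharp up to the power of the logarithm (section 4).
- We prove a lower bound at order $\sigma^2$ and show that its constant is exact on smooth closed manifolds. In particular, full-denoising can have error $o(\sigma^2)$ only for discrete data (section 5).

## 2. Notations

- $\mathcal L(V)$ is the law of $V$, and $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$. We write $\gamma$ for the standard Gaussian law and its density.
- $W_r$ is the Wasserstein distance, and $d_{\rm BL}$ is the bounded Lipschitz distance, which metrizes weak convergence.
- $\mathcal P$ is the set of orthogonal projections of $\mathbb R^d$, of any rank from $0$ to $d$.
- $\ell(\sigma)=\log(1/\sigma)$. All limits in $\sigma$ are taken as $\sigma\to0$.
- The *zoom* $\mu_{x,\sigma}$ is the data seen through a Gaussian window of width $\sigma$ around $x$:
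$$\int f\,d\mu_{x,\sigma}=\frac{\int f\big(\frac{x'-x}{\sigma}\big)\,e^{-\|x'-x\|^2/2\sigma^2}\,d\mu(x')}{\int e^{-\|x'-x\|^2/2\sigma^2}\,d\mu(x')}.$$
- $C$ and $c$ are positive constants that may change from line to line. In Proposition 1, its proof and all lemmas, they depend only on $d$.

## 3. Full-Denoising Beats the Noise Level Exactly for Flat Data

### 3.1 Two Noise Levels Control the Denoiser

If $\mu$ is replaced by Lebesgue measure on an affine subspace through $x$, then $\mu_{x,\sigma}=\mathcal N(0,P)$ for some $P\in\mathcal P$, and $\varphi_{1,\sigma}(x+\sigma z)=x+\sigma Pz$. We measure the departure from this model by
$$\delta_\sigma(x)=\min_{P\in\mathcal P}\left\|\frac{\varphi_{1,\sigma}(x+\sigma Z)-x}{\sigma}-PZ\right\|_2 .$$
Our main estimate bounds this pointwise quantity by distributional errors.

**Proposition 1.** *Let $\mu$ be any distribution on $\mathbb R^d$, and let $\sigma=\rho\tau$ with $0<\rho\le1$. If $e_1(1,\sigma)\le\omega\sigma$ and $e_1(1,\tau)\le\omega\tau$, then*
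$$\mathbb E[\delta_\sigma(X)^2]\le C\left(\rho^{1/14}+(\omega/\rho)^{1/4}\right).$$

(Proofs are deferred to Appendix B.)

The proof splits the directions according to the Jacobian of the denoiser at the coarse level $\tau$. Along directions that it does not collapse, the output law is smooth at scale $\sigma$. Accuracy at level $\tau$ transfers this smoothness to $\mu$.

Along collapsed directions, $\mu$ is thin at scale $\tau$. Posterior uncertainty at level $\sigma$ in these directions would make the output measurably thinner than the data. Accuracy at level $\sigma$ rules this out.

### 3.2 A Characterization of the Rate $o(\sigma)$

We call $\mu$ *asymptotically flat* if
$$\min_{P\in\mathcal P}d_{\rm BL}\big(\mu_{X,\sigma},\mathcal N(0,P)\big)\to0\quad\text{in probability}.$$
The projection and its rank may depend on the point and on the scale.

**Proposition 2.** *For every distribution $\mu$, the following are equivalent:*

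1. *$e_1(1,\sigma)=o(\sigma)$;*
2. *$e_2(1,\sigma)=o(\sigma)$;*
3. *$\mu$ is asymptotically flat.*

**Remark:** Suppose that $\mu(B(x,r))\asymp r^s$ uniformly for $x\in\operatorname{supp}\mu$ and $r\le1$, where $s$ is not an integer, as for the Cantor distribution. No sequence of zooms centered on the support can converge to some $\mathcal N(0,P)$. By Lemma 7 below, $\delta_\sigma(x)$ is therefore bounded away from zero on the support. Proposition 1 then gives fixed $\rho,c>0$ such that, for every small $\tau$, the error is at least $c$ times the noise level at one of the levels $\tau$ and $\rho\tau$. For such distributions, Wu and Verdú (2011) studied the mean squared error, which bounds $e_2^2$ only from above.

## 4. A Polylogarithmic Gain Forces the Manifold Hypothesis

We use the manifold hypothesis in its measure-theoretic form. A distribution is *rectifiable* if it is a countable mixture of distributions, each having a density with respect to the volume measure of a $\mathcal C^1$ submanifold. The dimensions may differ between components. Dimension $0$ gives atoms and dimension $d$ gives ordinary densities.

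Rectifiable distributions are asymptotically flat (see Appendix B.5), so full-denoising has error $o(\sigma)$ for all of them. Our main result is a converse.

**Proposition 3.** *Let $\mu$ be any distribution on $\mathbb R^d$. If*
$$\inf_{\alpha\in[0,1]}e_1(\alpha,\sigma)=O\left(\frac{\sigma}{\ell(\sigma)^{400}}\right),$$
*then $\mu$ is rectifiable. In particular, this holds if the error is $O(\sigma^{1+\kappa})$ for some $\kappa>0$.*

We have not optimized the exponent $400$. It cannot be lowered to $1/2$.

**Proposition 4.** *There is a distribution on $\mathbb R$ that is singular and has no atoms, and hence is not rectifiable, for which*
$$\sup_{\alpha\in[0,1]}e_2(\alpha,\sigma)=O\left(\frac{\sigma}{\sqrt{\ell(\sigma)}}\right).$$

## 5. Curvature and Fisher Information Set the Limit at Order $\sigma^2$

A rectifiable distribution has a tangent space at almost every point $x$. Let $P(x)$ be the projection onto it and $k(x)$ its dimension. Define
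$$\mathcal W(\mu)=\sup\Big\{\big(\mathbb E\operatorname{tr}[P(X)\nabla^2\phi(X)]\big)^2:\ \phi\in\mathcal C_c^\infty(\mathbb R^d),\ \|\nabla\phi(X)\|_2\le1\Big\}.$$
This is the squared norm of the first variation of $\mu$ in the sense of Allard (1972), restricted to gradient fields.

**Proposition 5.** *If $\mu$ is rectifiable, then*
$$\liminf_{\sigma\to0}\frac{e_2(1,\sigma)}{\sigma^2}\ge\frac12\sqrt{\mathcal W(\mu)}.$$
*If moreover $\mu$ is not absolutely continuous with respect to Lebesgue measure, the same bound holds for $\inf_{\alpha\in[0,1]}e_2(\alpha,\sigma)$.*

For a non-rectifiable distribution, the upper limit of these ratios is infinite by Proposition 3. The next result shows that the constant cannot be improved.

**Proposition 6.** *Let $M$ be a smooth, compact, connected submanifold without boundary, and let $\mu$ have a smooth positive density $p$ on $M$. Let $H$ be the mean curvature vector, defined as the trace of the second fundamental form. Then*
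$$\mathcal W(\mu)=\mathbb E\|\nabla_M\log p(X)\|^2+\mathbb E\|H(X)\|^2,\qquad e_2(1,\sigma)=\frac{\sigma^2}{2}\sqrt{\mathcal W(\mu)}+o(\sigma^2).$$

**Remarks:**

- The two terms are the Fisher information and the Willmore energy weighted by $\mu$. Neither involves the ambient dimension. The normal bias $\sigma^2H/2$ of Gaussian local averages is known (see, e.g., Li and Yao, 2026). Proposition 6 combines it with the tangential transport cost.
- Take $\phi(x)=\chi(x/R)\|x-a\|^2/2$, where $\chi$ is a smooth cutoff equal to $1$ near the origin, and let $R\to\infty$. If $X$ has finite variance, the choice $a=\mathbb EX$ gives
$$\mathcal W(\mu)\;\mathbb E\|X-\mathbb EX\|^2\ge(\mathbb E\,k(X))^2 .$$
Isotropic Gaussians and round spheres attain equality. This test function expresses the familiar loss of variance of the posterior mean (see, e.g., Liang, 2025).
- With no moment assumption, the same test functions show that $\mathcal W(\mu)=0$ forces $k(X)=0$ almost surely. By Propositions 3 and 5, *$e_2(1,\sigma)=o(\sigma^2)$ implies that $\mu$ is purely atomic.*

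## 6. Consequences

### 6.1 Beyond the Linear Manifold Hypothesis

Proposition 6 confirms, asymptotically, the rate $\sigma^2$ that Beyler and Bach (2025, section 6.1) hoped for on curved manifolds. Propositions 3 and 5 limit any further extension. Every class of distributions with this rate consists of rectifiable distributions with $\mathcal W(\mu)<\infty$.

These two conditions are not sufficient, because pieces may cross. In $\mathbb R^2$, let $\mu$ be the equal mixture of standard Gaussians on the two axes. Integration by parts gives $\mathcal W(\mu)=1$. The denoiser is
$$\varphi_{1,\sigma}(y)=\frac{(\pi_1(y)y_1,\ \pi_2(y)y_2)}{1+\sigma^2},$$
where $\pi_1,\pi_2$ are the posterior weights of the axes. The event $Y\in[\sigma,2\sigma]^2$ has probability at least $c\sigma$. On this event both weights are at least $c$, so the output is at distance at least $c\sigma$ from the support. Hence $e_2(1,\sigma)\ge c\sigma^{3/2}$.

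### 6.2 Tuning the Coefficient

For regular densities, replacing $\alpha=1$ by $\alpha=1/2$ gains two powers of $\sigma$. On a smooth closed manifold with a smooth positive density, no choice of $\alpha\in[0,1]$ improves even the leading constant. On non-rectifiable data, no choice gives a rate $O(\sigma^{1+\kappa})$. Both statements allow $\alpha$ to depend on $\sigma$ and on the whole distribution.

## 7. Conclusion

The manifold hypothesis is usually assumed in order to prove fast denoising rates. We have shown that, in the form of rectifiability, it also follows from them, and that full-denoising saturates at order $\sigma^2$ unless the data are discrete.

Three questions remain open. The best exponent in Proposition 3 lies between $1/2$ and $400$, and we expect the threshold to be $1/2$. An exact characterization of the rate $\sigma^2$ would need a term that accounts for crossings. Finally, it would be useful to have a version of Proposition 1 whose constant depends only on an intrinsic dimension.

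## Appendix A. Gaussian Posteriors and Zooms

Set
$$S_\sigma(y)=\mathbb E[Z|Y=y]=-\sigma\nabla\log p_\sigma(y),\qquad J_\sigma(y)=\operatorname{cov}(Z|Y=y).$$
Then
$$\varphi_{\alpha,\sigma}(y)=y-\alpha\sigma S_\sigma(y),\qquad \nabla\varphi_{\alpha,\sigma}=(1-\alpha)I+\alpha J_\sigma\succeq0 .$$

By Jensen's inequality, each conditional moment of $Z$ given $Y$ is bounded in each $L^q$, $q<\infty$, uniformly in $\mu$ and $\sigma$. This covers $S_\sigma(Y)$, $J_\sigma(Y)$ and $\sigma\nabla J_\sigma(Y)$, the last being a third cumulant up to sign. Likewise, $\mathbb E e^{\|S_\sigma(Y)\|^2/4}\le C$.

For fixed $\mu$, these conditional moments grow at most polynomially in $y$, locally uniformly in $\sigma$. Indeed, $\mathbb E[e^{\|Z\|^2/2}|Y=y]=(2\pi\sigma^2)^{-d/2}/p_\sigma(y)$, and $-\log p_\sigma$ grows at most quadratically. This justifies the differentiations under Gaussian integrals below.

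Let $U=Z-S_\sigma(Y)$. Then $\varphi_{1,\sigma}(Y)=X+\sigma U$ and $\mathbb E[U|Y]=0$. Let $\phi$ have bounded derivatives up to order three. In its Taylor expansion around $\varphi_{1,\sigma}(Y)$, the linear term has mean zero. Hence
$$\mathbb E\phi(X)-\mathbb E\phi(\varphi_{1,\sigma}(Y))=\frac{\sigma^2}{2}\mathbb E[U^\top\nabla^2\phi(X)U]+O\big(\sigma^3\|\nabla^3\phi\|_\infty\big).\tag{1}$$

The log-Laplace transform $\psi_{x,\sigma}(z)=\log\int e^{z\cdot w}d\mu_{x,\sigma}(w)$ is convex and satisfies
$$\psi_{x,\sigma}(z)=\frac{\|z\|^2}2+\log\frac{p_\sigma(x+\sigma z)}{p_\sigma(x)},$$
$$\nabla\psi_{x,\sigma}(z)=z-S_\sigma(x+\sigma z),\qquad\nabla^2\psi_{x,\sigma}(z)=J_\sigma(x+\sigma z).$$
Thus $\delta_\sigma(x)=\min_P\|\nabla\psi_{x,\sigma}(Z)-PZ\|_2$. We write
$$\delta^0_\sigma(x)=\|S_\sigma(x+\sigma Z)\|_2$$
for the value at $P=I$. Note that $\delta_\sigma\le\delta_\sigma^0$ and $\mathbb E[\delta_\sigma^0(X)^2]\le d$.

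**Lemma 7.** *Let $\lambda_n$ be zooms of arbitrary distributions, with log-Laplace transforms $\psi_n$. Suppose that $\|\nabla\psi_n(Z)-PZ\|_2\to0$ for some $P\in\mathcal P$. Then $\lambda_n\to\mathcal N(0,P)$ weakly and $\mathbb E\psi_n(Z)\to\operatorname{tr}(P)/2$.*

*Proof.* By the Gaussian Poincaré inequality, there are constants $c_n$ such that $\psi_n-c_n\to\|P\cdot\|^2/2$ in $L^2(\gamma)$. Convex functions that converge in $L^1_{\rm loc}$ converge locally uniformly. Since $\psi_n(0)=0$, we get $c_n\to0$. This gives the second claim and the pointwise convergence of the Laplace transforms, which implies the first. ∎

**Lemma 8.** *The function $\Lambda_\sigma(x)=\int e^{\|w\|^2/4}d\mu_{x,\sigma}(w)$ satisfies $\mathbb E\Lambda_\sigma(X)\le C$.*

*Proof.* Partition $\mathbb R^d$ into cubes of side $\sigma$, indexed by $i\in\mathbb Z^d$, with masses $m_i$. On a cube with $m_i>0$,
$$\Lambda_\sigma\le Cm_i^{-1}\sum_jm_je^{-c\|i-j\|^2}.$$
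Multiply by $m_i$ and sum over $i$. ∎

**Lemma 9.** *If $\delta_\sigma(x)\to0$ and $\int_0^1\delta_\sigma(x)\,d\sigma/\sigma<\infty$, then $\mu(B(x,\sigma))/\sigma^k$ has a positive finite limit for some $k\in\{0,\dots,d\}$.*

*Proof.* Let $g(\sigma)=(2\pi\sigma^2)^{d/2}p_\sigma(x)$ and
$$L(\sigma)=\mathbb E\log\big[(2\pi\sigma^2)^{d/2}p_\sigma(x+\sigma Z)\big]=\log g(\sigma)+\mathbb E\psi_{x,\sigma}(Z)-\frac d2 .$$
Write $S=S_\sigma(x+\sigma Z)$. The heat equation $\partial_\sigma p_\sigma=\sigma\Delta p_\sigma$ and Gaussian integration by parts give
$$\sigma L'(\sigma)=d+\mathbb E\|S\|^2-2\,\mathbb E[Z\cdot S]=\|\nabla\psi_{x,\sigma}(Z)\|_2^2 .$$
This is a pointwise form of the identity of Guo, Shamai and Verdú (2005).

Let $k_\sigma$ be the rank of a minimizer in the definition of $\delta_\sigma(x)$. Then $|\sqrt{\sigma L'(\sigma)}-\sqrt{k_\sigma}|\le\delta_\sigma(x)$. Since $L'$ is continuous, $k_\sigma$ equals a constant $k$ for small $\sigma$. Therefore $|\sigma L'(\sigma)-k|\le C\delta_\sigma(x)$, and $L(\sigma)-k\log\sigma$ converges.

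By Lemma 7 and compactness of $\mathcal P$, we have $\mathbb E\psi_{x,\sigma}(Z)\to k/2$. So $g(\sigma)/\sigma^k$ has a positive finite limit. The same lemma shows that
$$\frac{\mu(B(x,\sigma))}{g(\sigma)}=\int_{B(0,1)}e^{\|w\|^2/2}\,d\mu_{x,\sigma}(w)$$
tends to $(2\pi)^{-k/2}$ times the volume of the unit ball of $\mathbb R^k$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Fix $\varepsilon\in(0,1]$ and $\sigma=\rho\tau$ with $\rho\le\varepsilon^7$. Let $Y=X+\sigma Z$ and $Y'=X+\tau Z'$, where $Z'$ is a further independent standard Gaussian vector. Let $Q(y)$ project onto the eigenspaces of $\nabla\varphi_{\alpha,\tau}(y)$ with eigenvalue less than $\varepsilon^2$.

**Lemma 10.** *Let $\alpha\in[0,1]$, suppose that $e_1(\alpha,\tau)\le\varepsilon^2\sigma$, and set $\widetilde Y=\varphi_{\alpha,\tau}(Y')+\sigma Z$. For every Borel set $B$,*
$$\mathbb E\big[1_B(Y)\|S_\sigma(Y)\|^2\big]\le\mathbb E\big[1_B(\widetilde Y)\|Q(Y')Z\|^2\big]+C\varepsilon .$$

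*Proof.* By scaling, take $\tau=1$ and $\sigma=\rho$. Let $\tilde p$ be the density of $\widetilde Y$, and let $\widetilde S(y)=\mathbb E[Z|\widetilde Y=y]$.

*The score of the output.* We integrate by parts through the denoiser, as is done for Stein kernels of gradient maps (Fathi, 2019). Put
$$K=\nabla\varphi_{\alpha,1},\qquad a=\varepsilon^3,\qquad N=(K+aI)^{-1},\qquad \xi=(\nabla\cdot N-NS_1)(Y').$$
Since $\|N\|_{\rm op}\le a^{-1}$ and $\partial_jN=-\alpha N(\partial_jJ_1)N$, we have $\rho\|\xi\|_2\le C\rho a^{-2}\le C\varepsilon$.

Let $\Phi$ be a smooth compactly supported vector field, with Jacobian $D\Phi$. Evaluate $K$ and $N$ at $Y'$, and use $I=aN+KN$. Then
$$\begin{aligned}\mathbb E[\Phi(\widetilde Y)\cdot Z]&=\rho\,\mathbb E\operatorname{tr}\big[D\Phi(\widetilde Y)\,aN\big]+\rho\,\mathbb E\operatorname{tr}\big[D\Phi(\widetilde Y)KN\big]\\&=\mathbb E\big[\Phi(\widetilde Y)\cdot(aNZ-\rho\xi)\big].\end{aligned}$$
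The first term was integrated by parts in $Z$. The second was integrated by parts in $Y'$, using that $D\Phi(\widetilde Y)K$ is the derivative of $\Phi(\widetilde Y)$ with respect to $Y'$. The moment bounds of Appendix A put the integrand in $W^{1,1}$, so there is no boundary term.

Thus $\widetilde S(\widetilde Y)=\mathbb E[aNZ-\rho\xi\,|\,\widetilde Y]$. Moreover, $\|aNZ\|^2\le\|Q(Y')Z\|^2+\varepsilon^2\|Z\|^2$. By Jensen's inequality,
$$\int_B\|\widetilde S\|^2\tilde p\le\mathbb E\big[1_B(\widetilde Y)\|Q(Y')Z\|^2\big]+C\varepsilon.\tag{2}$$

*Transfer to the data.* The densities $p_\rho$ and $\tilde p$ are Gaussian smoothings, at scale $\rho$, of two laws at $W_1$ distance at most $\varepsilon^2\rho$. Translations of $\gamma$ and $\nabla\gamma$ are Lipschitz in $L^1$, so
$$\int|p_\rho-\tilde p|+\int\|p_\rho S_\rho-\tilde p\widetilde S\|\le C\varepsilon^2 .$$
Let $h=S_\rho1\{\|S_\rho\|^2\le1/\varepsilon\}$. Using the fourth moment of $S_\rho(Y)$, then the last display,
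$$\begin{aligned}\int_B\|S_\rho\|^2p_\rho&\le\int_B(2h\cdot S_\rho-\|h\|^2)\,p_\rho+C\varepsilon\\&\le\int_B(2h\cdot\widetilde S-\|h\|^2)\,\tilde p+C\varepsilon\le\int_B\|\widetilde S\|^2\tilde p+C\varepsilon .\end{aligned}$$
Combining this with (2) proves the lemma. ∎

**Lemma 11.** *Let $\alpha=1$ and suppose that $e_1(1,\sigma)\le\varepsilon^2\rho\sigma$. Then $U=Z-S_\sigma(Y)$ satisfies $\mathbb E\|Q(Y')U\|^2\le C\varepsilon$.*

*Proof.* Again take $\tau=1$. We test against a localized squared distance to a plane, in the spirit of the tilt estimates of Allard (1972). Let $F(v)=1-e^{-\|v\|^2/2}$ and
$$\phi(x)=\int\gamma(y-x)\,F\big(Q(y)(x-\varphi_{1,1}(y))\big)\,dy .$$
No derivative in $x$ falls on $Q$, so the derivatives of $\phi$ up to order three are bounded by $C$. By (1),
$$\mathbb E[U^\top\nabla^2\phi(X)U]\le C\big(\rho^{-2}e_1(1,\rho)+\rho\big)\le C\varepsilon.\tag{3}$$

Write $Q=Q(Y')$ and $V=Q(X-\varphi_{1,1}(Y'))$. By the definition of $Q$,
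$$\mathbb E\|V\|^2=\mathbb E\operatorname{tr}[QJ_1(Y')]\le d\varepsilon^2 .$$
Differentiating $\phi$ twice gives
$$\nabla^2\phi(X)=\mathbb E\big[(Z'Z'^\top-I)F(V)+Z'\nabla F(V)^\top Q+Q\nabla F(V)Z'^\top+Q\nabla^2F(V)Q\,\big|\,X\big].$$
We have $|F(v)|+\|\nabla F(v)\|+\|\nabla^2F(v)-I\|\le C\|v\|$. The conditional Cauchy–Schwarz inequality therefore yields
$$\big\|\nabla^2\phi(X)-\mathbb E[Q|X]\big\|_2\le C\|V\|_2\le C\varepsilon.\tag{4}$$

Given $X$, the variables $Q$ and $U$ are independent, so $\mathbb E\|QU\|^2=\mathbb E[U^\top\mathbb E[Q|X]U]$. The lemma follows from (3), (4) and $\mathbb E\|U\|^4\le C$. ∎

*Proof of Proposition 1.* Take $\varepsilon=\max(\rho^{1/7},(\omega/\rho)^{1/2})$. If $\varepsilon>1$, the bound $\mathbb E[\delta_\sigma(X)^2]\le d$ suffices. Otherwise both lemmas apply, with $\alpha=1$ and $B=\mathbb R^d$. Writing $Q=Q(Y')$ and $S=S_\sigma(Y)$, we obtain
$$\mathbb E\|U-(I-Q)Z\|^2=\mathbb E\|S-QZ\|^2=\big(\mathbb E\|S\|^2-\mathbb E\|QZ\|^2\big)+2\,\mathbb E[QU\cdot Z]\le C\sqrt\varepsilon .$$
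Given $(X,Y')$, the projection $I-Q$ is fixed and $Z$ is standard Gaussian. So the left side is at least $\mathbb E[\delta_\sigma(X)^2]$. ∎

### B.2 Proof of Proposition 2

Statement 2 implies statement 1 because $W_1\le W_2$.

Assume statement 1. Apply Proposition 1 with $\rho$ fixed, let $\sigma\to0$, and then let $\rho\to0$. This gives $\mathbb E[\delta_\sigma(X)^2]\to0$. Statement 3 follows from Lemma 7 and compactness of $\mathcal P$.

Assume statement 3. Draw $X'$ from the posterior law of $X$ given an observation at noise level $\sigma/\sqrt2$. Then $X'\sim\mu$. Given $X=x$, both of the following laws are functions of $\lambda=\mu_{x,\sigma}$:

- the law $A(\lambda)$ of $(\varphi_{1,\sigma}(Y)-x)/\sigma$, which is the law of $\nabla\psi_{x,\sigma}(Z)$;
- the law $A'(\lambda)$ of $(X'-x)/\sigma$, which is the mixture over $z\sim\gamma$ of the probability measures proportional to $e^{\sqrt2z\cdot w-\|w\|^2/2}\lambda(dw)$.

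For $\lambda=\mathcal N(0,P)$ these tilted measures are $\mathcal N(Pz/\sqrt2,P/2)$. Hence $A(\lambda)=A'(\lambda)=\mathcal N(0,P)$.

For $R\ge2^{d/2}$, the set $\{\lambda:\int e^{\|w\|^2/4}d\lambda\le R\}$ is weakly compact and contains every $\mathcal N(0,P)$. By uniform integrability, $A$ and $A'$ are weakly continuous on it. Lemma 8 and statement 3 then give
$$d_{\rm BL}\big(A(\mu_{X,\sigma}),A'(\mu_{X,\sigma})\big)\to0\quad\text{in probability}.$$

Conditionally on $X$, couple these two laws optimally for the cost $\min(1,\|w-w'\|)$. Under this coupling, $(\varphi_{1,\sigma}(Y)-X')/\sigma\to0$ in probability. Its fourth moment is bounded, so it tends to zero in $L^2$. This proves statement 2. ∎

### B.3 Proof of Proposition 3

We use the theorem of Preiss (1987). If a finite measure has a positive finite $k$-dimensional density at almost every point, then it is absolutely continuous with respect to $k$-dimensional Hausdorff measure, and it is carried by countably many $k$-dimensional $\mathcal C^1$ submanifolds.

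By the Besicovitch differentiation theorem, restricting $\mu$ to a Borel set preserves densities at almost every point of that set. So it suffices to verify the hypotheses of Lemma 9 at $\mu$-almost every point, and then to split $\mu$ according to $k$. Points with $k=0$ are atoms.

**Lemma 12.** *Let $\Delta$ be either $\delta$ or $\delta^0$. Let $I_n$ be compact intervals with $\int_{I_n}d\sigma/\sigma\ge1$, and let $G_n$ be Borel sets such that*
$$\sum_n\int_{I_n}\|1_{G_n}(X)\Delta_\sigma(X)\|_2\,\frac{d\sigma}\sigma<\infty .$$
*Then, for $\mu$-almost every $x$,*
$$\sum_n1_{G_n}(x)\int_{I_n}\Delta_\sigma(x)\frac{d\sigma}\sigma<\infty,\qquad 1_{G_n}(x)\sup_{\sigma\in I_n}\Delta_\sigma(x)\to0 .$$

*Proof.* The first claim follows from Fubini's theorem.

For the second, note that $\Delta_\sigma(x)$ is the distance from $\nabla\psi_{x,\sigma}$ to a fixed subset of $L^2(\gamma)$. Hence, for almost every $\sigma$,
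$$|\sigma\partial_\sigma\Delta_\sigma(x)|\le D_\sigma(x):=\big\|\sigma\partial_\sigma[S_\sigma(x+\sigma Z)]\big\|_2 .$$
Now $S_\sigma(x+\sigma z)$ is the mean of $\zeta=z+(x-x')/\sigma$ under the weights $e^{-\|\zeta\|^2/2}\mu(dx')$, and $\sigma\partial_\sigma\zeta=z-\zeta$. The derivative is thus a polynomial in $z$ and in posterior moments of order at most three. This gives $\|D_\sigma(X)\|_2\le C$.

Finally,
$$\sup_{I_n}\Delta_\sigma^2\le\int_{I_n}(\Delta_\sigma^2+2\Delta_\sigma D_\sigma)\frac{d\sigma}\sigma .$$
By the Cauchy–Schwarz inequality, $\sum_n\mathbb E[1_{G_n}(X)\sup_{I_n}\Delta_\sigma(X)^2]<\infty$. ∎

Choose $\alpha(\sigma)\in[0,1]$ with $e_1(\alpha(\sigma),\sigma)\le C\sigma\ell(\sigma)^{-400}$. There are two cases.

**Case 1: $1-\alpha(\sigma)\le\ell(\sigma)^{-40}$ for all small $\sigma$.**

Since $\|\varphi_{\alpha,\sigma}(Y)-\varphi_{1,\sigma}(Y)\|_2\le(1-\alpha)\sigma\sqrt d$, we have $e_1(1,\sigma)\le C\sigma\ell(\sigma)^{-40}$. Apply Proposition 1 with $\rho=\ell(\sigma)^{-31}$, noting that $\ell(\sigma/\rho)\sim\ell(\sigma)$. It gives
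$$\mathbb E[\delta_\sigma(X)^2]\le C\big(\ell(\sigma)^{-31/14}+\ell(\sigma)^{-9/4}\big).$$
Both exponents exceed $2$. Lemma 12, with $G_n=\mathbb R^d$ and $I_n=[e^{-n-1},e^{-n}]$, verifies the hypotheses of Lemma 9 almost everywhere.

**Case 2: $1-\alpha(\tau)>\ell(\tau)^{-40}$ for arbitrarily small $\tau$.**

We show that almost every point looks full-dimensional at arbitrarily small scales, and that this property persists.

Set $\varepsilon(\tau)=\ell(\tau)^{-20}$. Starting from a small $\tau_0$, define
$$\tau_{n+1}=\varepsilon(\tau_n)^7\tau_n,\qquad I_n=[\tau_{n+2},\tau_{n+1}].$$
Then $\ell(\tau_{n+1})/\ell(\tau_n)\to1$. For small $\tau$, Lemma 10 applies with $\alpha=\alpha(\tau)$ and $\varepsilon=\varepsilon(\tau)$ whenever
$$\varepsilon^{15}\le\sigma/\tau\le\varepsilon^7,\tag{5}$$
because $e_1(\alpha(\tau),\tau)\le C\varepsilon^{20}\tau\le\varepsilon^2\sigma$.

By Lemma 7 and compactness, there are $\eta,c>0$ such that $\delta^0_\tau(x)\le\eta$ implies
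$$\int_{B(0,1)}(u\cdot w-b)^2\,d\mu_{x,\tau}(w)\ge c\quad\text{for all unit vectors }u\text{ and all }b\in\mathbb R.\tag{6}$$
Define $G_n=\{x:\delta^0_{\tau_n}(x)\le\eta\}$.

*Step 1: almost every point belongs to infinitely many $G_n$.* Take a small $\tau$ with $1-\alpha(\tau)>\varepsilon(\tau)^2$, and let $n$ satisfy $\tau\in[\tau_{n+1},\tau_n]$. Then $Q=0$ everywhere, and $\sigma=\tau_{n+2}$ satisfies (5). Lemma 10 gives $\mathbb E[\delta^0_{\tau_{n+2}}(X)^2]\le C\varepsilon(\tau)$. Thus $\mu(G_n)\to1$ along a subsequence, which proves the claim.

*Step 2: for large $n$ and $\sigma\in I_n$,*
$$\mathbb E\big[1_{G_n}(X)\,\delta^0_\sigma(X)^2\big]\le C\ell(\tau_n)^{-3}.\tag{7}$$
Write $\tau=\tau_n$, $\ell=\ell(\tau)$ and $R=\sqrt{24\log\ell}$. Condition (5) holds. Let $G'=G_n\cap\{\Lambda_\tau\le\ell^6\}$, and let $B$ be the open $\tau$-neighborhood of $G'$. By Lemma 8 and the exponential moment of $S_\tau(Y')$, the event
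$$\mathcal E=\{\Lambda_\tau(X)>\ell^6\}\cup\{\sigma\|Z\|\ge\tau\}\cup\{\|S_\tau(Y')\|>R\}$$
has probability at most $C\ell^{-6}$.

Outside $\mathcal E$, the condition $X\in G_n$ implies $Y\in B$.

Outside $\mathcal E$, the condition $\widetilde Y\in B$ implies $Y'=x+\tau z$ for some $x\in G'$ and $\|z\|\le R+2$. In that case $J_\tau(Y')$ is the covariance of $\mu_{x,\tau}$ tilted by $e^{z\cdot w}$. The normalizing constant of this tilt is at most $e^{\|z\|^2}\Lambda_\tau(x)$. By (6), for large $n$,
$$J_\tau(Y')\succeq c\,\ell^{-6}e^{-\|z\|-\|z\|^2}I\succeq\ell^{-40}I .$$
Therefore $Q(Y')=0$.

Lemma 10 now gives
$$\mathbb E\big[1_{G_n}(X)\|S_\sigma(Y)\|^2\big]\le\mathbb E\big[1_{\mathcal E}\big(\|S_\sigma(Y)\|^2+\|Z\|^2\big)\big]+C\varepsilon(\tau)\le C\ell^{-3},$$
which is (7).

*Step 3: conclusion.* By (7), Lemma 12 applies to $\delta^0$. Since $\tau_{n+1}\in I_n$, its second conclusion shows that, for almost every $x$ and all large $n$, $x\in G_n$ implies $x\in G_{n+1}$. By Step 1, almost every $x$ therefore belongs to $G_n$ for all large $n$. The two conclusions of Lemma 12, together with $\delta\le\delta^0$, give the hypotheses of Lemma 9. ∎

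### B.4 Proof of Proposition 4

Let $a_j=1/(2\sqrt j)$, and let $R_n$ be the periodic Riesz product measure $\prod_{j>n}(1+a_j\cos(4^jx))\,dx$. Since $\sum a_j^2=\infty$, the measure $R_0$ is singular and has no atoms (Zygmund, 1959, chapter V, section 7). Take $\mu$ proportional to $e^{-|x|}R_0(dx)$.

For small $\sigma$, choose $n$ with $4^{-n-1}<\sigma\le4^{-n}$. Then $\mu$ is proportional to $fR_n$, where
$$f(x)=e^{-|x|}\prod_{j\le n}(1+a_j\cos(4^jx)).$$
The Lipschitz constant of $\log f$ is at most $1+2\sum_{j\le n}a_j4^j\le Ca_n/\sigma$.

Fix $y$, and let $m$ be the image of $R_n/\sigma$ under $x\mapsto w=(x-y)/\sigma$. This positive periodic measure has mean one and a period between $\pi/2$ and $2\pi$. Its other Fourier coefficients have modulus at most $a_n$. Hence
$$\left|\int we^{-w^2/2}\,dm(w)\right|\le Ca_n .$$
The ratio $r(w)=f(y+\sigma w)/f(y)$ satisfies $r(w)\ge e^{-C|w|}$ and $|r(w)-1|\le Ca_n|w|e^{C|w|}$. Summing over periods gives, uniformly in $y$,
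$$|S_\sigma(y)|=\frac{\big|\int we^{-w^2/2}r(w)\,dm(w)\big|}{\int e^{-w^2/2}r(w)\,dm(w)}\le Ca_n\le\frac C{\sqrt{\ell(\sigma)}}.$$

The probability flow ODE $dx/ds=S_s(x)$ has marginals $p_s$ and extends to $s=0$ (Beyler and Bach, 2025, appendix A). It follows that, for every $\alpha\in[0,1]$,
$$e_2(\alpha,\sigma)\le\int_0^\sigma\sup|S_s|\,ds+\sigma\sup|S_\sigma|\le\frac{C\sigma}{\sqrt{\ell(\sigma)}}.\qquad∎$$

### B.5 Proof of Proposition 5

We use the standard blow-up property of rectifiable measures (Mattila, 1995, chapter 16). For almost every $x$, the measures $\sigma^{-k(x)}\mu(x+\sigma\,\cdot)$ converge vaguely to a positive multiple of Lebesgue measure on the tangent space. Components of other dimensions are singular with respect to the component at $x$, so they do not affect this limit.

At such a point, $\sup_{r>0}\mu(B(x,r))/r^{k(x)}<\infty$, which controls the tails of Gaussian integrals. Consequently $\mu_{x,\sigma}\to\mathcal N(0,P(x))$, and $\nabla\psi_{x,\sigma}(z)\to P(x)z$ for every $z$. Since fourth moments are bounded,
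$$U\to P(X)Z\quad\text{in }L^2.\tag{8}$$

Let $\phi\in\mathcal C_c^\infty$ satisfy $\|\nabla\phi(X)\|_2\le1$. By (1) and (8),
$$\mathbb E\phi(X)-\mathbb E\phi(\varphi_{1,\sigma}(Y))=\frac{\sigma^2}2\,\mathbb E\operatorname{tr}[P(X)\nabla^2\phi(X)]+o(\sigma^2).\tag{9}$$
A Taylor expansion under an optimal coupling bounds the absolute value of the left side by $e_2+\frac12\|\nabla^2\phi\|_\infty e_2^2=(1+o(1))e_2$. Taking the supremum over $\phi$ proves the first claim.

Now suppose that $\mu$ is not absolutely continuous. By (8), $\mathbb E\|S_\sigma(Y)\|^2\to d-\mathbb Ek(X)>0$. It suffices to consider sequences $\tau_j\to0$ and $\alpha_j\in[0,1]$ with $e_2(\alpha_j,\tau_j)=O(\tau_j^2)$.

If $1-\alpha_j\ge\varepsilon^2$ infinitely often, then Lemma 10 with $\sigma=\varepsilon^7\tau_j$ and $Q=0$ gives $d-\mathbb Ek(X)\le C\varepsilon$. This is false for small $\varepsilon$. Hence $\alpha_j\to1$.

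Write $\widehat X=\varphi_{1,\sigma}(Y)$, so that $\varphi_{\alpha,\sigma}(Y)=\widehat X+(1-\alpha)\sigma S_\sigma(Y)$. We have
$$\mathbb E[\nabla\phi(\widehat X)\cdot S_\sigma(Y)]=\mathbb E\big[(\nabla\phi(\widehat X)-\nabla\phi(X))\cdot Z\big]=O(\sigma).$$
Therefore $\mathbb E\phi(\varphi_{\alpha,\sigma}(Y))-\mathbb E\phi(\widehat X)=O((1-\alpha)\sigma^2)$. So (9) also holds along $(\alpha_j,\tau_j)$, and we conclude as before. ∎

### B.6 Proof of Proposition 6

Let $\pi$ be the nearest-point projection onto $M$, let $k=\dim M$, and put $b=\nabla_M\log p$.

*The value of $\mathcal W$.* On $M$ we have $\operatorname{tr}[P\nabla^2\phi]=\Delta_M\phi-H\cdot\nabla\phi$. Integration by parts gives
$$\mathbb E\operatorname{tr}[P(X)\nabla^2\phi(X)]=-\mathbb E\big[(b+H)(X)\cdot\nabla\phi(X)\big].$$
The field $b+H$ is the gradient, on $M$, of a cutoff of the function $y\mapsto\log p(\pi y)+H(\pi y)\cdot(y-\pi y)$. Hence $\mathcal W(\mu)=\mathbb E\|(b+H)(X)\|^2$. Since $b\perp H$, this is the stated formula. By Proposition 5, only the upper bound on $e_2$ remains.

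*The denoiser near $M$.* Write $\ell=\ell(\sigma)$, and let $\widetilde O$ hide powers of $\ell$. The event $\operatorname{dist}(Y,M)>\sigma\ell$ has probability smaller than every power of $\sigma$. The output is bounded, so we may condition on the complement of this event.

Write $y=x+\sigma n$, where $x=\pi y$ and $\|n\|\le\ell$. Points of $M$ at distance more than $4\sigma\ell$ from $x$ have posterior weight smaller than every power of $\sigma$. The remaining points are parametrized by $w\in T_xM$ as
$$x'=x+\sigma w+h_x(\sigma w),\qquad h_x(u)=\tfrac12\mathrm{II}_x(u,u)+O(\|u\|^3)\in(T_xM)^\perp,$$
where $\mathrm{II}$ is the second fundamental form. Taylor's formula gives, uniformly,
$$e^{-\|x'-y\|^2/2\sigma^2}\mu(dx')=\sigma^kp(x)\,e^{-(\|w\|^2+\|n\|^2)/2}\big(1+\sigma q_1+\sigma^2q_2+\widetilde O(\sigma^3)\big)\,dw.\tag{10}$$
Here $q_1=b(x)\cdot w+\frac12n\cdot\mathrm{II}_x(w,w)$, and $q_2$ is a polynomial in $(w,n)$ that depends smoothly on $x$. Taking the mean of $x'$ yields
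$$\varphi_{1,\sigma}(y)=x+\sigma^2b(x)+\frac{\sigma^2}2H(x)+\widetilde O(\sigma^3).\tag{11}$$

*The law of $\pi Y$.* Integrate (10) over $w$ and $n$, including the Jacobian of tubular coordinates, which is a polynomial in $\sigma n$. The density of $\pi Y$ has the form $p+\sigma f_1+\sigma^2f_2+\widetilde O(\sigma^3)$, with $f_1,f_2$ smooth.

For a smooth function $g$ on $M$, we have $\Delta(g\circ\pi)=\Delta_Mg$ on $M$. Thus
$$\mathbb Eg(\pi Y)=\mathbb Eg(X)+\frac{\sigma^2}2\mathbb E\Delta_Mg(X)+o(\sigma^2),$$
which identifies $f_1=0$ and $f_2=\frac12\Delta_Mp$.

*The coupling.* For small $\sigma$, the map $T(x)=\pi(x+\frac{\sigma^2}2b(x))$ is a diffeomorphism of $M$. By a change of variables, $T(\pi Y)$ has density
$$p+\frac{\sigma^2}2\Delta_Mp-\frac{\sigma^2}2\nabla_M\cdot(pb)+r=p+r,\qquad\sup|r|=o(\sigma^2).$$
As $M$ is connected and $\int_M r=0$, we can solve $\Delta_Mu=r$ with $\|\nabla_Mu\|_{L^2}=o(\sigma^2)$. The velocity field $-\nabla_Mu/(p+sr)$, $s\in[0,1]$, transports $p$ to $p+r$. Since $p$ is bounded below, $W_2(\mu,\mathcal L(T(\pi Y)))=o(\sigma^2)$.

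Finally, (11) gives
$$\varphi_{1,\sigma}(Y)=T(\pi Y)+\frac{\sigma^2}2(b+H)(\pi Y)+o(\sigma^2).$$
The triangle inequality yields $e_2(1,\sigma)\le\frac{\sigma^2}2\sqrt{\mathcal W(\mu)}+o(\sigma^2)$. ∎
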